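\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\kmin}{k_{min}}

\begin{document}

\title{Every signal in a narrow band is a population firing rate\\ of weakly pulse-coupled scale-free networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical excitable leaky integrate-and-fire neurons that exchange delayed excitatory pulses of a single strength $g$ on an undirected random network with $N$ nodes and degree distribution $p_k\propto k^{-\gamma}$, $k\ge\kmin$. The coupling is small but independent of $N$, and either $2<\gamma<3$, or $\gamma=3$ with $g\kmin$ in an explicit window. We prove that almost every such network has a band of firing rates, narrow but of width independent of $N$, in which its global signal can be chosen freely. Given any sequence of spike counts in the band, of length up to a constant times $N/\log N$, there is a stimulus of bounded duration, adapted to the network, after which the autonomous network emits exactly these counts. No synapse or neuron parameter is changed, and the order $N/\log N$ is optimal for such stimuli. With a small error, the rate can also follow the output of a Boolean computation forever. Hence no finite-dimensional Lipschitz rate equation covers all initial conditions, the rate can change macroscopically after a plateau of length $e^{\Omega(N/\log N)}$, and approximating the long-time mean rate from the stimulus, to a fixed small accuracy, is PSPACE-hard under nonuniform reductions.
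\end{abstract}

\maketitle

\section{Introduction}

Describing a large population of neurons by its firing rate is one of the oldest programs in theoretical neuroscience. Wilson and Cowan proposed closed equations for the rate in 1972 \cite{WC}. Amit and Brunel later obtained self-consistent rates for random spiking networks from a diffusion approximation \cite{AB}. Montbri\'o, Paz\'o and Roxin found exact two-dimensional equations for globally coupled quadratic neurons \cite{MPR}, and related reductions have been applied to broad degree distributions \cite{Chandra}. The common expectation is that individual spikes cease to matter as the population grows.

Piedrahita, Mazo, Flor\'{\i}a and Moreno \cite{PMFM} took this program to sparse scale-free networks, using the excitable neurons of Ref.~\cite{RRS}. They observed periodic and irregular global signals, sustained by a core of saturated hubs that fire at every step, and they proposed an implicit equation for the mean rate. They also found numerically that a brief stimulus can leave a lasting change in the signal. This raises the question addressed here: how much of the global signal is fixed by the network, and how much can a stimulus choose?

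We show that, at weak coupling and within a band of rates, a stimulus can choose all of it. A typical network can be made to emit any list of spike counts in the band, exactly, for a time of order $N/\log N$ (Theorem~\ref{th1}). It can also display the output of a computation in its rate for all time (Theorem~\ref{th2}). The results hold for $2<\gamma<3$, and for $\gamma=3$ when $g\kmin$ lies in an explicit window. The width that we obtain for the band is a power of $g$, and it does not shrink with $N$. The stimuli are designed with knowledge of the network.

Earlier constructions of prescribed activity modify the system. Spike patterns and computations can be realized by designing or training the couplings \cite{Maass,MT,Thal}. Logic gates have been built in random networks by strengthening synapses \cite{VA} or by rewiring \cite{BB}. Closest to our setting, Williams \emph{et al.} \cite{Williams} keep the weights of a rate network random, tune the bias of each unit, and approximate trajectories over finite times. Long transients and hardness of prediction are known for universal families of automata networks \cite{RT}, where the network is built for the instance. Here the network is random and fixed, all neurons and synapses are equal, and the controlled quantity is the unweighted average over the whole population.

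The proof uses the saturated core of Ref.~\cite{PMFM} as a medium. The phases of the neurons of intermediate degree are free, and once set they persist. They can be arranged so that selected hubs skip a spike exactly when selected neighbors have just done so. Routing by background phases is an established idea \cite{Fries,Srid}. We also borrow Hebbian storage \cite{Hopfield}, von Neumann's double-line logic \cite{vN}, and the Friedman--Pippenger embedding method with roll-backs \cite{FP,DKN}.

\section{Model}

Let $p_k\propto k^{-\gamma}$ for $k\ge\kmin\ge1$. For each $N$, fix degrees $k_1,\dots,k_N\ge\kmin$ with even sum, such that the fraction of nodes of degree $k$ tends to $p_k$ and the mean degree tends to $\langle k\rangle=\sum_k kp_k$. The network $G$ is a uniformly random simple graph with these degrees, and $(a_{ij})$ is its adjacency matrix. Degrees sampled from $p$ with the cutoff $\sqrt N$, as in Ref.~\cite{PMFM}, satisfy the two conditions in probability.

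Time is measured in units of the pulse delay $\tau_D$. Let $\lambda=e^{-\tau_D/\tau_m}\in(0,1)$, where $\tau_m$ is the membrane time constant, and let $0\le I_{ext}<\theta$. The dynamics of Ref.~\cite{PMFM} is
\begin{equation}\label{dyn}
U_i(t)=\lambda V_i(t-1)+(1-\lambda)I_{ext}+g\sum_j a_{ij}\chi_j(t-1).
\end{equation}
If $U_i(t)\ge\theta$, neuron $i$ fires: $\chi_i(t)=1$ and $V_i(t)=0$. Otherwise $\chi_i(t)=0$ and $V_i(t)=U_i(t)$. We call the last term of Eq.~(\ref{dyn}) the \emph{input}.

As in Ref.~\cite{PMFM}, to activate or deactivate a neuron is to set $\chi_i$ to $1$ or $0$ and reset $V_i$ to zero. A \emph{stimulus of length $\tau$} does this to chosen neurons at each of the times $1-\tau,\dots,0$. Its first step acts on every neuron, so the earlier state is irrelevant. For $t\ge1$ the network is autonomous.

\section{Basic definitions and notation}

The firing rate and its long-time mean are
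\[
r(t)=\frac1N\sum_i\chi_i(t),\qquad \alpha=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}r(t).
\]
A neuron that was last reset $s$ steps ago has $U=(1-\lambda^s)[I_{ext}+\bar u/(1-\lambda)]$. Here $\bar u$ is the average of its last $s$ inputs with weights proportional to $1,\lambda,\dots,\lambda^{s-1}$, the most recent first. It therefore fires if and only if
\begin{equation}\label{xs}
\bar u\ \ge\ x_s:=(1-\lambda)\Big(\frac{\theta}{1-\lambda^s}-I_{ext}\Big).
\end{equation}
The $x_s$ decrease to $x_\infty=(1-\lambda)(\theta-I_{ext})>0$, and we put $x_0=\infty$. Let $K=\lceil x_1/g\rceil$. Then $K$ simultaneous pulses always cause a spike, and fewer do not if the neuron has just been reset.

Fix $\lambda$, $I_{ext}$, $\theta$, an exponent $\gamma\in(2,3]$, and numbers $\bar\kappa$ and $\underline\kappa$ with
\[
0<\bar\kappa<x_2,\qquad \underline\kappa>\kappa_c:=\Big(\sum_{n\ge1}\frac1{n(n+1)x_n}\Big)^{-1}.
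\]
The pair $(g,\kmin)$ is \emph{admissible} if $g\kmin\le\bar\kappa$ and, only in the case $\gamma=3$, also $g\kmin\ge\underline\kappa$. For $\gamma<3$, any fixed $\kmin$ is admissible at small $g$. For the neurons of Ref.~\cite{PMFM} ($\lambda=e^{-0.1}$, $I_{ext}=0.85$, $\theta=1$), one has $\kappa_c\approx0.16$ and $x_2\approx0.44$.

The letters $c$ and $C$, and the constants implied by $O$ and $\asymp$, are positive and depend only on the data just fixed. They may change from line to line. We always take $g$ sufficiently small and then $N$ sufficiently large, and $o(1)$ refers to $g\to0$. An event holds \emph{with very high probability} (w.v.h.p.) if it fails with probability at most $e^{-c'N}$, where $c'>0$ may also depend on $g$ and $\kmin$. A count is \emph{negligible} if its absolute value is at most $N\exp(-cg^{-1/6})$. A negligible count remains negligible when multiplied by $g^{-C}$.

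\section{Signal control (homogeneous couplings)}

In this Section $(g,\kmin)$ is admissible and $g<g_0$, where $g_0>0$ depends only on the fixed data. The theorems assert that there are numbers $\alpha_*$ and $\delta\ge g^C$, and an integer $L_0$, all independent of $N$, for which the statements below hold. Every stimulus in them has length at most $C\log(1/g)$. We write
\[
\alpha_-=\alpha_*-\tfrac34\delta,\qquad \alpha_+=\alpha_*-\tfrac14\delta,\qquad \varepsilon=\exp(-g^{-1/7}),\qquad J=\lceil\log_2N\rceil .
\]
Note that $\varepsilon/\delta\to0$ faster than any power of $g$.

\subsection{Prescribed signals}

\begin{theorem}\label{th1}
W.v.h.p.\ there is an integer $H\ge c\delta N/\log N$ with the following property. To every sequence of integers $m_0,\dots,m_{H-1}\in[\alpha_-N,\alpha_+N]$ one can assign a stimulus such that:
\begin{enumerate}
\item[(a)] exactly $m_t$ neurons fire at time $t$, for every $0\le t<H$;
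\item[(b)] $|r(t+jH)-m_t/N|\le\varepsilon$ for all $0\le t<H$ and all $j\ge0$;
\item[(c)] if two sequences differ only at one time $t\ge C\log N$, their stimuli differ only at time $0$, and on at most $C\log N$ neurons.
\end{enumerate}
\end{theorem}

The order $N/\log N$ is optimal. There are at most $3^{\tau N}$ stimuli of length $\tau$, whereas a band of width $b$ contains at least $(bN-1)^H$ sequences. Thus (a) forces $H=O(\tau N/\log N)$. Part (c) says that, after a logarithmic time, a vanishing fraction of the initial spikes decides a macroscopic part of the rate.

For the corollaries, draw one network for each $N$. By the Borel--Cantelli lemma, almost surely both theorems hold for all large $N$. Fix such a sequence of networks.

\begin{corollary}\label{cor1}
Every sequence in $[\alpha_-,\alpha_+]^{\mathbb N}$ is the pointwise limit of $r(t)$, as $N\to\infty$, for suitable stimuli. No system $Y(t+1)=F(Y(t))$, $r(t)=h(Y(t))$, with $Y\in\mathbb R^d$ and locally Lipschitz $F$ and $h$, reproduces all these limits, even after a finite transient.
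\end{corollary}

\begin{proof}
The first claim follows from (a), since $H\to\infty$. The image of $Y\mapsto(h(Y),h(F(Y)),\dots,h(F^d(Y)))$ has measure zero in $\mathbb R^{d+1}$. So the band contains a sequence of period $d+1$ none of whose windows of length $d+1$ lies in that image.
\end{proof}

\subsection{The rate over long time windows}

A \emph{Boolean rule} on $M$ bits is a map $f:\{0,1\}^M\to\{0,1\}^M$ in which each coordinate depends on at most two variables.

\begin{theorem}\label{th2}
W.v.h.p.\ the following holds. Let $M\ge J$, let $L\ge C\log N$ be a multiple of $L_0$, and suppose that $ML\le\delta N$. For every Boolean rule $f$ on $M$ bits and every solution of $z(t+L)=f(z(t))$, $t\ge0$, there is a stimulus after which
\begin{equation}\label{track}
\Big|\,r(t)-\alpha_*+\delta\sum_{j=1}^{J}2^{-j}z_j(t)\Big|\ \le\ \varepsilon+\frac{CML}{N}\qquad\text{for all }t\ge0 .
\end{equation}
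\end{theorem}

\begin{corollary}\label{cor2}
(i) For large $N$ there are a stimulus and a finite time $T\ge\exp(c\delta N/\log N)$ such that $r(t)$ is within $\delta/10$ of $\alpha_*$ for $0\le t<T$, and within $\delta/10$ of $\alpha_*-\delta/2$ for all $t\ge T$.

(ii) Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no circuits of size polynomial in $N$ compute $\alpha$ from the stimulus to within $\delta/10$, even if they are tailored to the given networks.
\end{corollary}

\begin{proof}
Take the smallest allowed $L$, and $M\le c\delta N/\log N$ with $c$ so small that the error in Eq.~(\ref{track}) is at most $\delta/10$. Choose $z(0)=\dots=z(L-1)$ and keep $z_2,\dots,z_J$ equal to zero. The rate is then within $\delta/10$ of $\alpha_*-\delta z_1(t)/2$.

For (i), use a counter with digits $d_1,\dots,d_m$ and carries $e_1,\dots,e_{m+1}$, where $m=\lfloor M/3\rfloor$ and $M$ is as large as allowed. Start all bits at zero and update them by
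\[
e_1'=1,\qquad d_i'=d_i\oplus e_i,\qquad e_{i+1}'=d_i\wedge e_i,\qquad z_1'=z_1\vee e_{m+1}.
\]
The carry $e_{i+1}$ equals $1$ once for every two times that $e_i$ does. So $z_1$ switches permanently to $1$, after at least $2^m$ updates.

For (ii), take a PSPACE-complete language that is decided in linear space by a one-tape machine which halts on its first cell. One machine step is computed by a layered circuit of fan-in two, bounded depth and linear size. Identifying its last layer with its first gives a Boolean rule. Start the first layer in the initial configuration, and the other layers in the values computed from it. The first layer then runs through the successive configurations. Let $z_1$ start at $0$ and switch permanently to $1$ on acceptance. An estimate of $\alpha$ within $\delta/10$ decides acceptance, for inputs of length up to $c\delta N/\log N$. In the proof of Theorem~\ref{th2}, once $G$, $f$ and $L$ are fixed, each entry of the stimulus is a fixed function of at most two bits of $z(0),\dots,z(L)$. The reduction therefore has polynomial size.
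\end{proof}

\section{Analytical construction}

We generate $G$ by pairing half-edges uniformly at random, and use three facts from Bollob\'as and Riordan \cite{BR}. Let $q_k=kp_k/\langle k\rangle$.
\begin{enumerate}
\item[(F1)] As $N\to\infty$, the neighborhood of fixed radius of a random node converges in law to that of a random tree. The root has degree law $p$, and the other nodes have independent degrees with law $q$.
\item[(F2)] Suppose that a count changes by an amount bounded independently of $N$ when two pairs are switched. Then, for any fixed $\epsilon'>0$, it is w.v.h.p.\ within $\epsilon'N$ of its mean. By Azuma's inequality, the count may also depend, with bounded differences, on independent random marks at the nodes.
\item[(F3)] The pairing gives a simple graph with probability at least $e^{-\epsilon'N}$, for any fixed $\epsilon'>0$ and large $N$.
\end{enumerate}
By (F3), whatever holds w.v.h.p.\ for the pairing holds w.v.h.p.\ for $G$. The deterministic arguments below concern the simple graph $G$.

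\subsection{Locking a single neuron}

Under a constant input $u\in[x_n,x_{n-1})$, a neuron has inter-spike interval $n$. This is not robust when $u$ is close to some $x_n$, and in a scale-free network many neurons are in that position. A small modulation of period two restores the robustness.

Put $\eta=g^{2/5}$ and $\mu=(1-\lambda)/(1+\lambda)$. The gaps $x_{n-1}-x_n$, $n\ge2$, are decreasing and of order $\lambda^n$. Let $n_*$ be the largest even $n$ with $x_{n-1}-x_n\ge10\eta$. Then $n_*\asymp\log(1/g)$ and $x_{n_*}-x_\infty\le C\eta$. By Chebyshev's bound,
\[
P:=\operatorname{lcm}(1,\dots,n_*)\le e^{Cn_*}\le g^{-C}.
\]
Define the disjoint \emph{marginal intervals}
\[
\mathcal I_m=[x_m-2\eta,\,x_m+2\eta]\quad(1\le m<n_*),\qquad \mathcal I_{n_*}=[x_\infty-2\eta,\,x_{n_*}+2\eta].
\]
For $u$ outside them, let $\omega(u)=0$, and let $n(u)$ be the least $n$ with $u\ge x_n$, or $\infty$ if there is none. For $u\in\mathcal I_m$, let
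\[
\big(n(u),\,\omega(u)\big)=
\begin{cases}
(m,\ x_m+2\eta-u)&\text{for even }m,\\
(m+1,\ u-x_m+2\eta)&\text{for odd }m.
\end{cases}
\]
The function $n(u)$ is nonincreasing, its finite values are at most $n_*$, and $0\le\omega\le C\eta$.

\begin{lemma}\label{lock}
Suppose that a neuron is reset at time $t_0$ and that, up to its next spike, its input at time $t_0+s$ is within $\eta$ of $u+(-1)^s\omega(u)/\mu$. Then its next spike occurs at $t_0+n(u)$, and never if $n(u)=\infty$.
\end{lemma}

\begin{proof}
Outside the marginal intervals this is immediate from Eq.~(\ref{xs}). Let $u\in\mathcal I_m$, so that $n=n(u)$ is even. After $s$ steps, the weighted average of the signs is $\mu$ for even $s$, and $-\mu(1+\lambda^s)/(1-\lambda^s)\le-\mu$ for odd $s$. It is therefore enough to have
\[
u+\omega-\eta\ge x_n,\qquad u+\omega+\eta<x_{n-2},\qquad u-\omega+\eta<x_{n-1}.
\]
For even $m$ we have $u-\omega\le u+\omega=x_m+2\eta$. For odd $m$ we have $u-\omega=x_m-2\eta$ and $u+\omega\in[x_m-2\eta,x_m+6\eta]$. In both cases the three inequalities hold, because the gaps involved are at least $10\eta$.
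\end{proof}

\subsection{A stationary background}

We first find the mean rate $\rho$ at which spikes cross an edge. Put $\beta=\gamma-2$.

\begin{lemma}\label{self}
There is $\rho\in[g^C,1]$ such that
\begin{equation}\label{rho}
\rho=\sum_k\frac{q_k}{n(g\rho k)} .
\end{equation}
For an interval $\mathcal I$ of length at least $\eta$, let $q(\mathcal I)=\sum_{k:\,g\rho k\in\mathcal I}q_k$. Then $q(\mathcal I)\le C\rho|\mathcal I|$ if $\mathcal I\subset[x_\infty/2,3x_1]$, and $q(\mathcal I)\ge c\rho|\mathcal I|$ if $\mathcal I\subset[\bar\kappa,3x_1]$.
\end{lemma}

\begin{proof}
Let $\Phi(\rho)$ be the right side of Eq.~(\ref{rho}), and let $Q(x)=\sum_{k\ge x}q_k$. Uniformly in $\kmin$, we have $q_k\asymp\kmin^\beta k^{-1-\beta}$ for $k\ge\kmin$. The function $\Phi$ is nondecreasing, and it lies between $Q(2x_1/(g\rho))$ and $Q(x_\infty/(2g\rho))$. Hence $\Phi(\rho)\asymp(g\rho\kmin)^\beta$ on $(0,1]$.

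If $\beta<1$, this gives $\Phi(\rho_1)\ge\rho_1$ for $\rho_1=cg^{\beta/(1-\beta)}$. If $\beta=1$, then $\kmin\ge\underline\kappa/g$, so $Q(x)=(1+o(1))\kmin/x$ uniformly for $x\ge\kmin$. In this case take $\rho_1=\min(1,x_\infty/\bar\kappa)$. Since $1/n=\sum_{m\ge n}1/(m(m+1))$,
\[
\Phi(\rho_1)\ge\sum_{m\le n_*}\frac{1}{m(m+1)}\,Q\Big(\frac{x_m+3\eta}{g\rho_1}\Big)=(1+o(1))\frac{g\kmin}{\kappa_c}\,\rho_1\ge\rho_1 .
\]
In both cases the nondecreasing map $\Phi$ sends $[\rho_1,1]$ into itself, so it has a fixed point $\rho$ there. This point satisfies $\rho\asymp(g\rho\kmin)^\beta$. Thus $q_k\asymp g\rho^2(g\rho k)^{-1-\beta}$ for $k\ge\kmin$. The bounds on $q(\mathcal I)$ follow by summation, using $g\rho\kmin\le\bar\kappa$.
\end{proof}

Let $D=\lceil3x_1/(g\rho)\rceil\le g^{-C}$. The first $\min(k_i,D)$ half-edges of neuron $i$ are called \emph{counted}, and so are the neighbors to which they lead. Let $G'$ consist of the edges whose two half-edges are both counted. Its degrees are at most $D$. Put
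\[
u_i=g\rho\min(k_i,D),\qquad n_i=n(u_i)=n(g\rho k_i).
\]
A neuron of degree above $D$ has $n_i=1$, so we shall need only a lower bound on its input.

Neuron $i$ is \emph{marginal} if $u_i$ lies in a marginal interval. It is an \emph{$n$-clock} if it is not marginal and $n_i=n$. It is a \emph{candidate} if $u_i\in[x_1+a_0,\,x_1+2a_0]$, where $a_0\le x_1/2$ is a small constant chosen below. Candidates are saturated neurons that may be turned into gates. By Lemma~\ref{self} and $\bar\kappa<x_2$, the $2$-clocks, the $3$-clocks and the candidates each have $q$-mass of order $\rho$. Write $q^{(2)}$ for the mass of the $2$-clocks. The marginal neurons have mass at most $C\rho\eta n_*$.

We now choose phases $\phi_i\in\{0,\dots,n_i-1\}$, using an independent uniform mark at each neuron. All neurons with finite $n_i$, other than the $2$-clocks, get independent uniform phases. Put
\[
\zeta_i=\frac{(-1)^{\phi_i}\omega(u_i)}{\mu},\qquad \psi_i=-\frac{2\zeta_i}{gk_iq^{(2)}}
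\]
for marginal neurons, and $\zeta_i=\psi_i=0$ for all others. Both quantities are $O(\eta)$. Each $2$-clock $j$ then draws its sign $(-1)^{\phi_j}$ with conditional mean
\[
\operatorname{clip}\Big(\sum_i a_{ji}\psi_i\Big),\qquad \operatorname{clip}(y)=\max(-1,\min(1,y)).
\]
This Hebbian rule lets one clock contribute to the modulations of all its marginal neighbors at once. The \emph{nominal train} $\xi_i(t)$ is the indicator of $t\equiv\phi_i\pmod{n_i}$, and is zero if $n_i=\infty$. All nominal trains have period $P$.

Call neuron $i$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] For all $t$, $\big|g\sum_j\xi_j(t-1)-u_i-(-1)^t\zeta_i\big|\le\eta/2$, the sum being over its counted neighbors.
\item[(R2)] If $i$ is a candidate, it has between $c/g$ and $C/g$ candidate neighbors. Moreover, for $n=2,3$ and each phase, at least $3a_0/g$ of its neighbors are $n$-clocks with that phase.
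\end{enumerate}
Put $R=\lceil g^{-1/2}\rceil$. Let $B$ be the smallest set that contains the irregular neurons, and every neuron with at least $R$ counted half-edges leading into $B$. We make no attempt to control the neurons of $B$.

\begin{lemma}\label{back}
W.v.h.p.\ the total degree of $B$ is negligible. Also, for each $k\le D$ with $n(g\rho k)<\infty$ and each phase, the number of neurons with that degree and phase is $Np_k/n(g\rho k)$ up to a negligible error. In particular, $\sum_i\xi_i(t)-\alpha_0N$ is negligible for all $t$, where
\begin{equation}\label{a0}
\alpha_0=\sum_k\frac{p_k}{n(g\rho k)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $i$ be the root of the tree in (F1), and condition on $k_i$ and $\zeta_i$. For fixed $t$, the variables $\xi_j(t-1)$ at its neighbors are independent and identically distributed. A neighboring $2$-clock has mean sign $\mathbb E\operatorname{clip}(\psi_i+Z)$, where $Z$ is a sum of fewer than $D$ independent symmetric terms. We have
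\[
\mathbb EZ^2\le D\cdot C\rho\eta n_*\cdot C\eta^2=O\big(g^{1/5}\log(1/g)\big).
\]
The difference $\operatorname{clip}(\psi_i+Z)-\operatorname{clip}(Z)$ always lies between $0$ and $\psi_i$, and it equals $\psi_i$ when $|Z|\le1/2$. Since $\mathbb E\operatorname{clip}(Z)=0$, the mean sign is $(1+o(1))\psi_i$. A $2$-clock has $\xi_j(t-1)=[1-(-1)^{\phi_j+t}]/2$, so Eq.~(\ref{rho}) gives
\[
g\min(k_i,D)\,\mathbb E\xi_j(t-1)=u_i+(-1)^t\zeta_i+o(\eta).
\]
The sum in (R1) is binomial with mean $O(1/g)$. By Chernoff's bound, (R1) fails with probability at most $2P\exp(-c\eta^2/g)=2P\exp(-cg^{-1/5})$.

The counts in (R2) are binomial with means of order $1/g$. The means of the clock counts are at least $c/g$ with $c$ independent of $a_0$, and we choose $a_0$ so that they exceed $6a_0/g$. Then (R2) fails with probability at most $e^{-c/g}$.

A switching or a change of one mark affects the regularity, or the phase, of $O(D^2)$ neurons. By (F1) and (F2), w.v.h.p.\ at most $m=\lceil\epsilon N\rceil$ neurons are irregular, where $\epsilon=\exp(-g^{-1/6})$. The statement about phases follows in the same way, since the sign of a $2$-clock is symmetric.

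Any $2m$ neurons hold at most a fraction $\epsilon^{\beta/3}/2$ of all half-edges. Indeed, those of degree below $\epsilon^{-1/2}$ hold at most $3\epsilon^{1/2}N$ half-edges, and the others hold a fraction at most $2Q(\epsilon^{-1/2})\le C(\kmin\epsilon^{1/2})^\beta$.

Suppose that $|B|\ge2m$. Grow $B$ from the irregular neurons, one neuron at a time, until a set $Y$ of size $2m$ is reached. At least $m$ of its members have $R$ counted half-edges paired to earlier members. So $Rm$ counted half-edges of $Y$, lying in distinct pairs, have their partners in $Y$. The probability that such a set exists is at most
\[
\binom N{2m}\binom{2mD}{Rm}\epsilon^{\beta Rm/3}\le\Big[\Big(\frac{e}{2\epsilon}\Big)^2\big(2eD\epsilon^{\beta/3}\big)^R\Big]^m\le2^{-m}.
\]
Thus w.v.h.p.\ $|B|<2m$. As $\langle k\rangle\le C/g$, the total degree of $B$ is negligible.
\end{proof}

\subsection{Missing spikes in the saturated core}

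Call a subgraph $S$ of $G$ \emph{insulated} if it satisfies three conditions:
\begin{itemize}
\item its vertices are candidates;
\item none of them lies in $B$ or has a neighbor in $B$;
\item every non-backtracking walk in $G'$ of length at most $4$, with both ends in $S$, uses only edges of $S$.
\end{itemize}
An insulated subgraph is induced, and it remains insulated when a leaf is deleted. A vertex $v\in S$ has a \emph{hole} at time $t$ if $\chi_v(t)=0$.

\begin{lemma}\label{gate}
Assume the conclusions of Lemma~\ref{back}. Let $S$ be insulated, with degrees at most $8$ and at most $g^{C_1}N$ vertices, where $C_1$ is a large constant. Suppose that its edges are oriented, and that each vertex has a threshold $\vartheta_v\in\{1,2\}$ and a \emph{stage} in $\mathbb Z/P$ that increases by one along every edge. Then, for any set of vertices of stage $0$, there is a stimulus of length $n_*$ with these properties.
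\begin{enumerate}
\item[(a)] The holes at time $0$ form the given set. For $t\ge1$, a vertex $v$ has a hole exactly when at least $\vartheta_v$ of its in-neighbors had a hole at $t-1$.
\item[(b)] For $t\ge0$, $Nr(t)=N_0(t)-\#\{\text{holes at time }t\}$. Here $N_0(t)$ does not depend on the given set, and $N_0(t)-\alpha_0N$ is negligible, uniformly in $t$.
\item[(c)] The given set enters the stimulus only in that its members are deactivated at time $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{New phases near $S$.} Let $v\in S$ have stage $d$, and let $b(t)=\sum_ja_{vj}\xi_j(t-1)$. By (R1), $x_1+a_0-\eta\le gb(t)\le x_1+2a_0+\eta$. Change the phases of the neighbors of $v$ in three steps, updating $b$ each time.
\begin{enumerate}
\item Shift all their trains by a common even amount, so that $b(d)$ is the minimum of $b(t)$ over $t\equiv d\pmod2$.
\item Take four $3$-clocks whose pulses arrive at $d\bmod3$, and make them arrive at $d+2\bmod3$. Now $b(d)$ is still that minimum, and $b(d+2)\ge b(d)+8$.
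\item Take $b(d)-(K+\vartheta_v-1)$ of the $2$-clocks whose pulses arrive at $d\bmod2$, and reverse their phase.
\end{enumerate}
The number in the last step lies between $0$ and $3a_0/g$, so (R2) provides enough clocks. At times of the other parity, $b$ has lost at most four pulses, and so it still exceeds $K$. Hence
\begin{equation}\label{tuned}
b(d)=K+\vartheta_v-1,\qquad b(d+2)\ge K+8,\qquad b(t)\ge K\ \text{ for all }t .
\end{equation}
Only neurons with $2\le n_j<\infty$ are affected. They have degree at most $D$ and lie outside $S$. By insulation, each has only one neighbor in $S$, so the changes made for different $v$ do not conflict.

\emph{Compensation.} For each neuron whose phase went from $\phi$ to $\phi'\ne\phi$, choose a partner with the same degree and phase $\phi'$, and give the partner phase $\phi$. Choose the partners greedily, at $G'$-distance more than $3$ from $S$ and more than $2$ from each other. This excludes at most $4D^3|S|$ neurons. Each relevant class of degree and phase has at least $cD^{-3}N/n_*$ members, so the choice is possible when $C_1$ is large.

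Call the resulting trains $\xi'$. By construction, $\sum_i\xi_i'(t)=\sum_i\xi_i(t)$. Marginal neurons were shifted only by even amounts, so no $\zeta_i$ has changed. A neuron $i\notin S$ has at most one counted neighbor that lies in $S$ or has a new phase. Indeed, such neighbors are joined to $i$ in $G'$. Two of them would either violate the spacing of the partners, or give a non-backtracking walk of length at most $4$ through $i$ with both ends in $S$.

\emph{The stimulus.} Starting at time $1-n_*$, force each neuron $i\notin B\cup S$ with $n_i<\infty$ to follow $\xi_i'$, up to and including its last nominal spike at a time $\le0$. Then release it. Force all other neurons to follow $\xi'$ up to time $0$, except that the given set is deactivated at time $0$. This gives (c).

\emph{The evolution.} We show by induction on time that the neurons outside $B\cup S$ follow $\xi'$, and that a vertex of $S$ has holes only at times congruent to its stage.

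Let $i\notin B\cup S$. Fewer than $R$ of its counted neighbors lie in $B$, and at most one other departs from $\xi$. So the input from its counted neighbors is within $\eta/2+gR<\eta$ of $u_i+(-1)^t\zeta_i$. If $k_i\le D$, Lemma~\ref{lock} shows that $i$ follows $\xi_i'$. If $k_i>D$, its input exceeds $x_1$, and it fires at every step.

Let $v\in S$ have stage $d$. At time $t$ it receives $b(t)$ pulses, less one for each neighbor in $S$ with a hole at $t-1$. In-neighbors can cause a loss only when $t\equiv d$, and out-neighbors only when $t\equiv d+2\pmod P$. By Eq.~(\ref{tuned}), $v$ fires whenever $t\not\equiv d$. At $t\equiv d$ it has therefore just been reset. It fails to fire exactly when it receives fewer than $K$ pulses, that is, when at least $\vartheta_v$ in-neighbors had holes. This completes the induction and proves (a).

Finally, the neurons of $B$ have no neighbors in $S$, and their neighbors outside $B$ follow $\xi'$. Their evolution is thus independent of the holes. This proves (b), with $N_0(t)=\sum_i\xi_i(t)+\sum_{i\in B}[\chi_i(t)-\xi_i'(t)]$.
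\end{proof}

\subsection{Finding circuits in the network}

We next show that $G$ has a rich supply of insulated subgraphs of size proportional to $N$. The \emph{$\Lambda$-subdivision} of a graph replaces each edge by a path of length $\Lambda$.

\begin{lemma}\label{host}
There is a constant $\Lambda$ such that w.v.h.p.\ there is a graph $X$, with $g^CN\le|X|\le N$ vertices, that has two properties. Any two disjoint sets of at least $|X|/1000$ vertices are joined by an edge. For every subgraph of $X$ without isolated vertices, $G$ contains an insulated copy of its $\Lambda$-subdivision.
\end{lemma}

\begin{proof}
Choose a constant integer $\ell$ with $D^4g^{2\ell}\le g$, and put $\Lambda=2\ell+1$. Call a neuron \emph{tame} if its ball of radius $2\Lambda+4$ in $G'$ induces a tree and contains no member or neighbor of $B$. By (F1), (F2) and Lemma~\ref{back}, the number of neurons that are not tame is negligible w.v.h.p. All candidates in the ball of a tame neuron satisfy (R2).

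Make each candidate a \emph{terminal} independently with probability $\pi=g^{\Lambda-1/2}$. Let $\nu$ be the expected number of terminals, and $\Sigma$ the number of half-edges. Lemma~\ref{self} gives
\begin{equation}\label{nu}
\nu\asymp\pi g\rho^2\,\Sigma\ \ge\ g^CN .
\end{equation}
W.v.h.p.\ the number of terminals lies in $[\nu/2,2\nu]$. A \emph{link} is a path of length $\Lambda$ through candidates whose two ends are terminals. A link is \emph{clean} if it has a tame end, and if every other link that comes within $G'$-distance $4$ of it meets it in exactly one vertex, an end of both. Let $X$ have the terminals as vertices and the clean links as edges.

A union of clean links is a $\Lambda$-subdivision, and it avoids $B$ and the neighbors of $B$. Suppose that a non-backtracking walk of length at most $4$ in $G'$ joins two clean links. They are then equal or share an end, so they form a connected part of a ball that is a tree. The walk lies in that ball, and hence runs along the links. The union is therefore insulated. It remains to prove the first property.

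\emph{Few links are unclean.} Fix the pairing and the phases. The number of links without a tame end is negligible. The expected number with a tame end is at most $C\nu\pi g^{-\Lambda}=C\nu g^{-1/2}$. Condition on one of these paths being a link. Another link that makes it unclean lies in the same tree ball. It either shares no end with the first, or shares one end and the edge at that end. The expected numbers of these two kinds are at most
\[
CD^4g^{-\Lambda}\pi^2\le Cg\qquad\text{and}\qquad Cg^{1-\Lambda}\pi=Cg^{1/2}.
\]
Changing the status of one terminal changes the number of unclean links by an amount independent of $N$. By Azuma's inequality, w.v.h.p.\ only $o(\nu g^{-1/2})$ links are unclean.

\emph{Large sets are joined by many links.} Now choose the terminals first, and measure distances in the subgraph of candidates. By a breadth-first search from all the terminals, reveal the pairs at every candidate at distance less than $\ell$ from them. The search assigns disjoint trees to the terminals. Call the unrevealed half-edges at depth $\ell$ of a tree the \emph{ports} of its terminal. A pair of ports from different trees completes a link.

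A tame terminal has at least $cg^{-\ell}$ candidates at distance $\ell$. Each of them is within distance $\ell$ of another terminal with probability at most $C\pi g^{-\ell}=o(1)$. If it is not, all but one of its half-edges are ports, and it has at least $x_1/(g\rho)$ half-edges. By Markov's and Azuma's inequalities, w.v.h.p.\ all but $o(\nu)$ terminals have at least $cg^{-\ell-1}/\rho$ ports.

Given the search, the remaining pairing is uniform. Take two disjoint sets of at least $\nu/4000$ terminals with that many ports, and select $m\asymp\nu g^{-\ell-1}/\rho$ ports from each set. Pair the selected ports of the first set one at a time. In each of the first $\lfloor m/2\rfloor$ steps, the partner is a selected port of the second set with probability at least $m/(2\Sigma)$. By Eq.~(\ref{nu}), $m^2/\Sigma\asymp\nu g^{-1/2}$. So the two sets are joined by at least $c\nu g^{-1/2}$ links, except with probability $\exp(-c\nu g^{-1/2})$. There are at most $3^{2\nu}$ pairs of sets, so w.v.h.p.\ this holds for all of them. Each such pair is then joined by a clean link. Since $|X|/1000\ge\nu/2000$, the first property follows.
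\end{proof}

The next lemma is an instance of the method of Refs.~\cite{FP,DKN}, whose roll-back step is credited there to Johannsen. We include the short proof for the form that we need.

\begin{lemma}\label{embed}
Let $X$ have $n$ vertices, with $n$ large, and let $s=\lceil n/1000\rceil$. Suppose that any two disjoint sets of $s$ vertices are joined by an edge. Let $F$ have at most $s$ vertices and degrees at most $8$. Suppose that $F$ is obtained from a forest by joining pairs of distinct vertices with new paths of length at least $2\log_2n+3$. Then $X$ contains a copy of $F$.
\end{lemma}

\begin{proof}
Let $\Gamma(A)$ be the set of vertices with a neighbor in $A$. If $|A|\ge s$, then $|\Gamma(A)|\ge n-2s$. Take a largest set $Z$ with $|Z|\le2s$ and $|Z\cup\Gamma(Z)|\le12|Z|$. Then $|Z|<s$. Delete $Z$. By maximality, in the remaining graph $|\Gamma(A)|\ge11|A|$ whenever $|A|\le s$.

For a subgraph $Y$ with degrees at most $10$ and at most $10s$ vertices, let $c_Y(v)=10-\deg_Yv$ for $v\in Y$, and $c_Y(v)=9$ otherwise. The function
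\[
\sigma(A)=|\Gamma(A)\setminus Y|-\sum_{v\in A}c_Y(v)
\]
is submodular, and it is positive for $s\le|A|\le2s$. Call $Y$ \emph{good} if $\sigma(A)\ge0$ whenever $|A|\le2s$. A single vertex is good. Attaching a new leaf $w$ to $v$ changes $\sigma(A)$ by $\mathbf 1_{v\in A}-\mathbf 1_{w\in\Gamma(A)}\le0$. Hence deleting a leaf preserves goodness. So does adding an edge within $Y$.

If $Y$ is good and $\deg_Yv<10$, some leaf can be attached to $v$ without losing goodness. Suppose not. Then each $w\in\Gamma(v)\setminus Y$ lies in $\Gamma(A_w)$ for a set $A_w\not\ni v$ with $|A_w|\le2s$ and $\sigma(A_w)=0$. Such sets have size less than $s$. By submodularity, the union of two of them again has $\sigma=0$, and hence size less than $s$. So the union $A$ of all the $A_w$ has these properties. But then $\sigma(A\cup\{v\})=-c_Y(v)<0$, a contradiction.

Join the components of the forest into a tree by a path through one vertex of each, and embed this tree leaf by leaf. To add a path of length $l$ between two vertices, put $h=\lceil\log_2s\rceil$. From the two vertices grow paths of positive lengths adding up to $l-2h-1$, and continue each with a complete binary tree of depth $h$. The two sets of leaves are joined by an edge. Add that edge, and delete the unused branches leaf by leaf. The subgraph stays good and never exceeds $10s$ vertices, so all the paths can be added.
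\end{proof}

\subsection{Proof of the theorems}

Assume the conclusions of Lemmas~\ref{back} and~\ref{host}. With a large constant $C_2$, put
\[
\delta=g^{C_2},\qquad \alpha_*=\alpha_0-(2\Lambda-1)\delta,\qquad L_0=\Lambda P,\qquad W=\lfloor\delta N\rfloor .
\]
For $1\le j\le J$, let $w_j=\lfloor W/2^{j-1}\rfloor-\lfloor W/2^j\rfloor$. Then $\sum_jw_j=W$ and $|w_j-2^{-j}\delta N|\le2$. Since $w_j\le1+\sum_{i>j}w_i$, every integer in $[0,W]$ is the sum of some of the $w_j$.

For $1\le w\le2^h$, let $\mathcal T(w,h)$ be a rooted tree with $\lceil w/2^i\rceil$ vertices at depth $h-i$, for $0\le i\le h$, in which every vertex above the last level has one or two children. Its edges point away from the root. It has $w$ leaves and $2w+O(h)$ vertices. For $w=0$ the tree is omitted.

\begin{proof}[Proof of Theorem~\ref{th2}]
Assume that $L\ge5\Lambda J$. Write the coordinates of $f$ as $f_j(z_{j'},z_{j''})$, using dummy arguments where needed. Build an oriented graph from the following parts.
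\begin{itemize}
\item For each $j\le M$, take two \emph{registers} $v_j^0$ and $v_j^1$.
\item For each $j\le M$ and $e,e'\in\{0,1\}$, take a vertex $A_j^{ee'}$ with an edge to $v_j^{f_j(e,e')}$. It is to receive one wire from $v_{j'}^{e}$ and one from $v_{j''}^{e'}$.
\item At a register that must supply $w$ wires, root a tree $\mathcal T(w,J+2)$. Continue its leaves by directed paths of length $L/\Lambda-J-3$ to their targets. Note that $v_j^0$ and $v_j^1$ supply the same number of wires.
\item For $j\le J$, root an \emph{output tree} $\mathcal T(w_j,L/\Lambda)$ at each of $v_j^0$ and $v_j^1$.
\end{itemize}
Discard isolated registers, and take $P$ disjoint copies, indexed by $s\in\mathbb Z/P$. The degrees are at most $8$, and removing the long paths leaves a forest. Even after $\Lambda$-subdivision there are at most $CP(W+ML)\le CP\delta N$ vertices. For large $C_2$, Lemmas~\ref{host} and~\ref{embed} thus give an insulated copy of the subdivision, small enough for Lemma~\ref{gate}. From this copy delete the leaves of the output trees rooted at the registers $v_j^0$, and call the result $S$.

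Give the vertices $A_j^{ee'}$ threshold $2$, and all other vertices threshold $1$. The \emph{depth} of a vertex is its directed distance from the nearest register upstream. Every directed path between consecutive registers has length $L$. The vertices of depth $L$ are the output leaves below the registers $v_j^1$. Give stage $s+d$ to a vertex of depth $d$ in copy $s$. This is consistent because $P$ divides $L$.

Attach to each vertex a condition on $z\in\{0,1\}^M$. For $v_j^e$, its trees and the interiors of its wires, the condition is $z_j=e$. For $A_j^{ee'}$ and the interior of its outgoing path, it is $(z_{j'},z_{j''})=(e,e')$. We claim that, for $t\ge0$, a vertex of depth $d$ in copy $s$ has a hole at time $t$ exactly when
\begin{equation}\label{holes}
t\equiv s+d\pmod P\quad\text{and}\quad z(t+L-d)\ \text{satisfies its condition.}
\end{equation}
At $t=0$ we use this to define the initial holes. For $t\ge1$ it follows by induction from Lemma~\ref{gate}(a). Vertices along trees and paths copy their predecessor, and $A_j^{ee'}$ takes a conjunction. At $t\equiv s$, the register $v_j^e$ gets a hole exactly when $f_j(z(t))=e$, that is, when $z_j(t+L)=e$.

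For given $t$ and $d$, exactly one copy satisfies the congruence in (\ref{holes}). If $d<L$, the number of holes at depth $d$ in that copy does not depend on $z$. Indeed, for each $j$, exactly one of the two structures below $v_j^0$ and $v_j^1$ satisfies its condition, and they have equally many vertices at depth $d$. Likewise, exactly one of the four vertices $A_j^{ee'}$ satisfies its condition. The total number of holes at depths below $L$ is therefore a constant $E$.

A subdivided output tree has $(2\Lambda-1)w_j+O(L)$ vertices other than its leaves. The rest of one copy has $O(ML)$ vertices. Hence $E=(2\Lambda-1)W+O(ML)$. At depth $L$ there are $\sum_jw_jz_j(t)$ holes. Lemma~\ref{gate}(b) now gives the exact identity
\begin{equation}\label{exact}
Nr(t)=N_0(t)-E-\sum_{j=1}^Jw_jz_j(t),\qquad t\ge0 .
\end{equation}
Here $N_0(t)-E$ does not depend on $z(0),\dots,z(L-1)$, and
\begin{equation}\label{offset}
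|N_0(t)-\alpha_0N|\le\varepsilon N/2,\qquad |N_0(t)-E-\alpha_*N|\le\varepsilon N/2+CML .
\end{equation}
Equation~(\ref{track}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
In the construction above, take $M=J$ and let $f$ be the identity. Let $H=L$ be the largest multiple of $L_0$ with $JL\le c\delta N$. Choose $c$ so small that the second bound in Eq.~(\ref{offset}) is at most $\delta N/5$. For $0\le t<H$, the integer $N_0(t)-E-m_t$ then lies in $[0,W]$. Choose $z(t)$ so that $\sum_jw_jz_j(t)$ equals this integer, by a fixed rule. These choices do not alter $N_0$, so Eq.~(\ref{exact}) gives (a). As $z$ has period $H$, the first bound in Eq.~(\ref{offset}) gives (b).

For (c), let $\Lambda J\le t<H$. By (\ref{holes}), $z(t)$ determines only the initial holes at depth $L-t$ in one copy. Each output tree has a single vertex at that depth, and the rest of the copy has $O(J)$ vertices there. Now apply Lemma~\ref{gate}(c).
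\end{proof}

\subsection*{Scope of the construction}

Theorem~\ref{th2} does not rely on exact values of the potentials. Add to Eq.~(\ref{dyn}) arbitrary perturbations smaller in modulus than the distance from $x_1$ to $g\mathbb Z$. The vertices of $S$ make the same decisions. So do the other neurons outside $B$, since $\eta/2+gR+g<\eta$. Only the neurons of $B$ can fire differently, and Eq.~(\ref{track}) remains valid.

Some upper bound on the coupling is necessary. For $g\ge x_1$, a neuron fires exactly when at least one neighbor has just fired. Then $r(t+2)\ge r(t)$ for every initial condition, and no band of freely chosen signals exists.

\section{Discussion}

Taking $S$ empty in Lemma~\ref{gate} gives a state whose rate stays within $\varepsilon$ of $\alpha_0$ forever. Equations~(\ref{rho}) and~(\ref{a0}) are therefore a rigorous counterpart, at weak coupling, of the implicit equation of Ref.~\cite{PMFM}. They differ from it in two ways: the input is weighted by degree, and the inter-spike intervals are integers.

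The theorems show what such an equation leaves out. Near this stationary state lies a whole band of signals, all of them solutions of the same network. The effect survives the limit $N\to\infty$, and no observation window of polynomial length can be relied on, for all stimuli, to reveal the final rate. The construction uses the heterogeneity of the degrees throughout. Neurons that fire every two or three steps hold the program in their phases, and neurons just above the saturation degree execute it.

The results have limits. We give no explicit $g_0$, and at $\gamma=3$ the minimum degree must be of order $1/g$. In particular, the simulated case $g=0.2$, $\kmin=2$ of Ref.~\cite{PMFM} is not covered, although its product $g\kmin=0.4$ lies in the window. Our stimuli are special, and we claim nothing about random stimuli, or about the activation of one neuron or of all of them. We have also not optimized the width of the band. Its true order in $g$ remains open, as does the analogous question for the inhomogeneous couplings $g_i\propto k_i^{-1}$.

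\end{document}
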